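\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\E}{\mathbb{E}}

\title{\textsc{A Short Proof of the Anti-Folk Theorem for Repeated Games with Differentially Private Signals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the anti-folk theorem of Pai, Roth and Ullman. It concerns repeated games with stage payoffs in $[0,1]$, discount factor $\delta$, and an $(\epsilon,\gamma)$-differentially private profile of signals. It says that equilibrium play in each period is a $\frac{\delta}{1-\delta}(\epsilon+\gamma)$-approximate equilibrium of the stage game: Nash for public strategies, and correlated under private monitoring. We give one short proof, with the same constant, that covers perfect public equilibria, sequential equilibria under private monitoring, and (for $\delta>0$) public Nash equilibria at histories of positive probability. The proof looks only at the opening move of one player, uses no recursion, and applies the definition of privacy once.

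A further statement in their arXiv paper, about private strategies under public monitoring, is false as written. We give a counterexample, and prove the statement under the conditional independence that its original proof presumes.
\end{abstract}

\section{Introduction}

A player in a repeated game may pass up a gain today because taking it would change how she is treated tomorrow. The folk theorems show how much behavior this can sustain when players are patient. Under imperfect monitoring, however, tomorrow's treatment can respond to today's action only through a noisy signal, and in a large population one player may have very little effect on that signal.

\citet{PRU}, henceforth PRU, turned this observation into a quantitative theorem. Suppose that stage payoffs lie in $[0,1]$, the discount factor is $\delta$, and the profile of signals is $(\epsilon,\gamma)$-differentially private in the actions. Then equilibrium play in each period is an $\eta$-approximate equilibrium of the stage game, where
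\begin{equation}\label{eq:eta}
\eta=\frac{\delta}{1-\delta}\,(\epsilon+\gamma).
\end{equation}
They obtain approximate Nash equilibrium for perfect public equilibria (their Theorem 1) and on the path of Nash equilibria in public strategies (their Theorem 3, which needs $\delta>0$). They obtain approximate correlated equilibrium for sequential equilibria under private monitoring (their Theorem 4).\footnote{All references to PRU are to the arXiv version.} Each case has its own proof. These proofs expand recursively defined continuation values and compare the resulting sums signal by signal. Under private monitoring this takes two value functions, and the sums run over the opponents' histories, all actions and all signals.

In this paper we derive all three results from one fact about a single player: \emph{whatever she believes about her opponents, the opening move of a best reply is within $\eta$ of being myopically optimal.} To see why, replace her future payoff by an equal probability of winning a prize, and make every random draw in advance except that of the first signal. Winning is now an event in the space of first signals. Differential privacy says, by definition, that her opening move barely changes the probability of such an event.

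Three parts of the earlier argument disappear. We need no recursion for continuation values, because the future enters only through one event, which is never computed. We need no signal-by-signal accounting of the additive error $\gamma$, because privacy is applied to an event and not to a weighted sum. And we need no calculation with posteriors, because the fact holds for all beliefs. In particular, private monitoring is no harder than public monitoring.

PRU's Theorem 2 makes one more claim: with public signals and private strategies, the players' marginal action distributions given the public history form an $\eta$-approximate Nash equilibrium. We do not prove this as stated, because it is false (Proposition~\ref{prop:counter}). Corollary~\ref{cor:repair} is a corrected version.

\subsection{Related Work}

That noise makes small players nearly myopic goes back to \citet{Green} and \citet{Sabourian}, and was developed by \citet{FLP} and \citet{AS}. The closest work to ours is PRU itself; \citet{RothNotes} gives a classroom treatment. Among later results, \citet{AK} place equilibrium payoffs under private monitoring inside a set of approximate coarse correlated equilibrium payoffs, and \citet{SW} bound incentives using a variance decomposition and $\chi^2$-divergence. Those results concern payoffs or discounted averages of play, whereas the theorem considered here holds history by history.

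The ingredients of our proof have known sources. The deviation, which changes one action and then carries on as if it had not, is PRU's. The use of differential privacy to bound a player's influence on her own payoff is due to \citet{MT}. Fixing all other randomness and pulling an event back is the textbook proof that privacy survives post-processing \citep[Proposition 2.1]{DR}. Converting a payoff into a winning probability is the binary lottery used, for example, by \citet{RM}. Our contribution is to combine these at the opening move, where they replace the recursive analysis. No result of these papers is assumed below.

Our counterexample rests on the known fact that private actions and public signals can together generate correlation; see \citet{Lehrer} and \citet{MMS}. We observe that differential privacy does not prevent this.

\section{Preliminaries}

\paragraph{Stage Game}
Each of $n$ players has a finite action set $A_i$ and a payoff function $u_i:\prod_j A_j\to[0,1]$, extended to mixed actions by taking expectations. The game is played in periods $t=0,1,\dots$, and $\ba^t$ is the action profile in period $t$. Player $i$ maximizes the expectation of $(1-\delta)\sum_{t\ge0}\delta^t u_i(\ba^t)$, where $\delta\in[0,1)$.

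\begin{definition}\label{def:approx}
A profile $\alpha$ of mixed actions is a \emph{$\kappa$-approximate Nash equilibrium} if $u_i(b,\alpha_{-i})-u_i(\alpha)\le\kappa$ for all $i$ and $b\in A_i$. A random vector of messages $(m_1,\dots,m_n)$, together with maps $\alpha_j$ from messages to mixed actions, is a \emph{$\kappa$-approximate correlated equilibrium} if, for all $i$ and $b\in A_i$, almost surely
\[
\E\big[u_i(b,\alpha_{-i}(m_{-i}))-u_i(\alpha(m))\;\big|\;m_i\big]\le\kappa .
\]
\end{definition}

\paragraph{Monitoring}
After period $t$, a signal profile $\bs^t\in S^n$ is drawn from a distribution $P_{\ba^t}$, and player $i$ sees its coordinate $s_i^t$. The set $S$ may be finite, countable, or any Borel subset of a Euclidean space; all events and maps are taken to be measurable. Monitoring is \emph{public} if the $n$ coordinates always agree. There are \emph{no observable deviations} if each player receives each signal with positive probability under every action profile. This condition forces $S$ to be countable.

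\begin{definition}[\citealp{DMNS}; PRU]
The signals are \emph{$(\epsilon,\gamma)$-differentially private}, for $\epsilon,\gamma\ge0$, if
\[
e^{-\epsilon}P_{\ba}(E)-\gamma\;\le\;P_{\ba'}(E)\;\le\;e^{\epsilon}P_{\ba}(E)+\gamma
\]
for every event $E\subseteq S^n$ and all $\ba,\ba'$ that differ in at most one player's action.
\end{definition}

Since $1-e^{-\epsilon}\le\epsilon$, the left inequality gives
\begin{equation}\label{eq:dp}
P_{\ba}(E)-P_{\ba'}(E)\le\epsilon+\gamma .
\end{equation}

\begin{remark}\label{rem:expost}
PRU also require that $u_i(\ba)$ be the expectation under $P_{\ba}$ of a real-valued ex post payoff $U_i(a_i,s_i)$. Our theorems do not need this. Our examples satisfy it.
\end{remark}

\paragraph{Histories and Strategies}
A private history of player $i$ is a list $h_i=(a_i^0,s_i^0,\dots,a_i^{t-1},s_i^{t-1})$. A strategy $\sigma_i$ maps private histories to mixed actions. Its \emph{continuation} $\sigma_i|h_i$ is the strategy $h_i'\mapsto\sigma_i(h_i,h_i')$, whose opening mixed action is $\sigma_i(h_i)$. Under public monitoring, the \emph{public history} $h$ is the list of past signals. A strategy is \emph{public} if it depends only on $h$, and we then write $\sigma_i(h)$ and $\sigma_i|h$.

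A \emph{conjecture} of player $i$ is a profile of strategies for her opponents, which may depend on a random variable $z$ that is drawn before play and that she does not see. A \emph{best reply} to it is a strategy that maximizes her expected payoff in the repeated game.

\paragraph{Solution Concepts}
A profile $\sigma$ is a \emph{Nash equilibrium} if each $\sigma_i$ is a best reply to $\sigma_{-i}$. A profile of public strategies is a \emph{perfect public equilibrium} if its continuation after every public history is a Nash equilibrium.

In a \emph{sequential equilibrium}, player $i$ holds at each private history $h_i$ a belief about her opponents' histories $h_{-i}$, which on the path of play is the conditional distribution given $h_i$. Her continuation $\sigma_i|h_i$ must be a best reply to the conjecture $\sigma_{-i}|h_{-i}$, with $z=h_{-i}$ drawn from that belief. PRU define this concept under no observable deviations, so that Bayes' rule determines all beliefs. We place no restriction on beliefs off the path.

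\section{One Use of Privacy Yields the Anti-Folk Theorems}

Throughout this section the signals are $(\epsilon,\gamma)$-differentially private and $\eta$ is given by \eqref{eq:eta}.

\subsection{The Opening Move}

Every period is the first period of a continuation game, so we study only the first period. The next theorem contains the whole argument. It assumes nothing about the opponents' rationality, and it allows public or private monitoring.

\begin{theorem}\label{thm:main}
Fix a conjecture of player $i$, and let $\bar u_i(c)$ be her expected payoff in period $0$ from action $c$. If a best reply $\sigma_i$ opens with action $a$ with positive probability, then
\[
\bar u_i(b)-\bar u_i(a)\le\eta\qquad\text{for every } b\in A_i .
\]
By averaging, the same holds with $a$ replaced by the opening mixed action of $\sigma_i$.
\end{theorem}

\begin{proof}
Let $\tau$ be the plan that $\sigma_i$ follows after opening with $a$, that is, $\tau(s_i^0,a_i^1,s_i^1,\dots)=\sigma_i(a,s_i^0,a_i^1,s_i^1,\dots)$. For $c\in\{a,b\}$, let $c\tau$ be the strategy that opens with $c$ and then follows $\tau$. The best reply $\sigma_i$ is a lottery over strategies that puts positive weight on $a\tau$, so $a\tau$ is a best reply too.

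Draw $\theta$ uniformly from $[0,1]$, independently of play, and say that $i$ \emph{wins} if
\[
\theta<(1-\delta)\sum_{t\ge1}\delta^{t-1}u_i(\ba^t).
\]
The right side lies in $[0,1]$, so $c\tau$ earns $(1-\delta)\,\bar u_i(c)+\delta\Pr_c[\text{win}]$.

Now fix in advance everything random except the first signal profile $\bs^0$. That is, fix $z$, $\theta$, the players' coin tosses, and the signals that each action profile would produce in each period $t\ge1$.\footnote{Formally, take an independent uniform number for each player and period, used to sample whichever mixed action is called for, and an independent draw from $P_{\ba}$ for each $\ba$ and each $t\ge1$. The law of these data does not depend on $c$. Given them, $\bs^0$ has law $P_{(c,\,a^0_{-i})}$.} This fixes the opponents' opening actions $a_{-i}^0$. It also makes all later play a function of $\bs^0$, and the function is the same for both values of $c$, because neither $\tau$ nor any opponent looks at $c$. So $i$ wins exactly when $\bs^0$ lies in some event $E$ that does not depend on $c$. By \eqref{eq:dp},
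\[
P_{(a,\,a^0_{-i})}(E)-P_{(b,\,a^0_{-i})}(E)\le\epsilon+\gamma .
\]
Average this over what we fixed. Since $b\tau$ earns no more than $a\tau$,
\[
(1-\delta)\big(\bar u_i(b)-\bar u_i(a)\big)\;\le\;\delta\big(\Pr\nolimits_a[\text{win}]-\Pr\nolimits_b[\text{win}]\big)\;\le\;\delta(\epsilon+\gamma).\qedhere
\]
\end{proof}

For each solution concept, it remains only to name the conjecture.

\subsection{Public Monitoring}

When strategies are public, a player knows her opponents' continuations, and the conjecture is deterministic.

\begin{theorem}[PRU, Theorem 1]\label{thm:ppe}
If $\sigma$ is a perfect public equilibrium, then $\sigma(h)$ is an $\eta$-approximate Nash equilibrium of the stage game at every public history $h$.
\end{theorem}

\begin{proof}
For each $i$, apply Theorem~\ref{thm:main} to $\sigma_i|h$, which is a best reply to $\sigma_{-i}|h$.
\end{proof}

Without perfection, the conclusion survives on the path of play.

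\begin{theorem}[PRU, Theorem 3]\label{thm:nash}
Let $\delta>0$.\footnote{PRU leave this condition implicit; their proof divides by a power of $\delta$. It is necessary, since at $\delta=0$ Nash equilibrium does not constrain play after the first period.} If $\sigma$ is a Nash equilibrium in public strategies, then $\sigma(h)$ is an $\eta$-approximate Nash equilibrium of the stage game at every public history $h$ of positive probability.
\end{theorem}

\begin{proof}
Let $h$ have length $t$. If some strategy beat $\sigma_i|h$ against $\sigma_{-i}|h$ by $g>0$, then switching to it at $h$ would raise $i$'s overall payoff by $\delta^t\Pr[h]\,g>0$. So $\sigma_i|h$ is a best reply, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Private Monitoring}

Now a player is unsure which continuations she faces, and the conjecture is random. As in PRU, the private histories serve as the messages of a correlated equilibrium.

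\begin{theorem}[PRU, Theorem 4]\label{thm:private}
Let $\sigma$ be a sequential equilibrium. In every period, the private histories $(h_1,\dots,h_n)$ generated by $\sigma$, together with the maps $\sigma_1,\dots,\sigma_n$, form an $\eta$-approximate correlated equilibrium of the stage game.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\sigma_i|h_i$, which is a best reply to $\sigma_{-i}|h_{-i}$ with $h_{-i}$ drawn from $i$'s belief. For every $b\in A_i$ it gives
\begin{equation}\label{eq:ce}
\E\big[u_i(b,\sigma_{-i}(h_{-i}))-u_i(\sigma_i(h_i),\sigma_{-i}(h_{-i}))\;\big|\;h_i\big]\le\eta ,
\end{equation}
which is the condition in Definition~\ref{def:approx}.
\end{proof}

Private strategies under public monitoring are a special case. This yields the corrected form of PRU's Theorem 2.

\begin{corollary}\label{cor:repair}
Suppose monitoring is public with no observable deviations. Let $\sigma$ be a sequential equilibrium and $h$ a public history of length $t$. Conditional on $h$, the private histories and the maps $\sigma_j$ form an $\eta$-approximate correlated equilibrium. If in addition $a_1^t,\dots,a_n^t$ are independent given $h$, then their conditional marginals form an $\eta$-approximate Nash equilibrium.
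\end{corollary}

\begin{proof}
Each $h_i$ contains $h$, so conditioning on $h$ leaves \eqref{eq:ce} unchanged. Averaging over $h_i$ gives $\E[u_i(b,a^t_{-i})-u_i(\ba^t)\mid h]\le\eta$. For independent actions, this is the Nash condition on the marginals.
\end{proof}

\section{Examples That Limit the Theorems}

We give two examples. The first shows that the independence hypothesis in Corollary~\ref{cor:repair} cannot be dropped. The second shows that the bound $\eta$ can be attained.

\subsection{Correlation from Public Signals}

PRU's Theorem 2 is the last sentence of Corollary~\ref{cor:repair} without the independence hypothesis. Its proof asserts that private histories are always independent given the public history. But a signal that depends on two players' actions can correlate them, and this effect accumulates over time however noisy each signal is.

\begin{proposition}\label{prop:counter}
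For every $\delta\in[0,1)$ and $\epsilon>0$ there is a three-player game with $(\epsilon,0)$-differentially private public signals and no observable deviations that has the following property. In some sequential equilibrium, at some public history, the conditional marginals of the actions are not a $\kappa$-approximate Nash equilibrium for any $\kappa<1/4$.
\end{proposition}

\begin{proof}
Players 1 and 2 each choose a bit and always earn $0$. Let $x=1$ if their bits match and $x=0$ otherwise. Player 3 can \emph{bet}, earning $x$, or \emph{pass}, earning $3/4$. The public signal $s$ equals $x$ with probability $p=e^\epsilon/(1+e^\epsilon)$ and $1-x$ otherwise. It has full support, and it is $(\epsilon,0)$-differentially private because $p/(1-p)=e^\epsilon$. The condition in Remark~\ref{rem:expost} holds with $U_3(\text{bet},s)=(s-1+p)/(2p-1)$ and the other ex post payoffs independent of $s$.

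Let players 1 and 2 open with independent fair bits and repeat their own opening action forever. Let player 3 bet exactly when her posterior probability of a match is at least $3/4$. This is a sequential equilibrium: players 1 and 2 are always indifferent, and player 3 optimizes myopically, which is optimal because her action affects neither the signals nor the others' play.

Suppose the first $t$ signals all equal $1$, where $e^{\epsilon t}\ge3$. The posterior odds of a match are $e^{\epsilon t}$, so player 3 bets. Flipping both bits leaves the law of the signals unchanged, so each bit is still uniform given this history. The marginals are therefore (uniform, uniform, bet). Against independent uniform bits, betting earns $1/2$ and passing earns $3/4$.
\end{proof}

These signals are $(\epsilon,\gamma)$-differentially private for every $\gamma\ge0$. The example therefore contradicts PRU's Theorem 2 whenever $\epsilon>0$ and $\eta<1/4$.

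\subsection{Random Audits}

\begin{proposition}
Let $\epsilon=0$ and $0<\gamma\le1$, and suppose $\eta\le1$. There is a game with $(0,\gamma)$-differentially private public signals and a perfect public equilibrium in which one player forgoes a stage gain of exactly $\eta$.
\end{proposition}

\begin{proof}
Player 1 can \emph{work} or \emph{shirk}. Player 2 always earns $0$ and can \emph{test}, \emph{reward} or \emph{punish}. Player 1 earns $1$ when rewarded and $0$ when punished. When tested, she earns $0$ from working and $\eta$ from shirking. The signal reveals the action profile with probability $\gamma$ and is blank otherwise, so it is $(0,\gamma)$-differentially private. For Remark~\ref{rem:expost}, pay player 1 the amount $u_1(\ba)/\gamma$ when $\ba$ is revealed and $0$ otherwise.

Let player 1 always work. Let player 2 test in period $0$, then punish forever if the first signal revealed shirking, and reward forever otherwise. The only choice that can affect the payoff of the player making it is player 1's opening move. Working earns $\delta$, and shirking earns $(1-\delta)\eta+\delta(1-\gamma)=\delta$. So this is a perfect public equilibrium, and player 1 forgoes $\eta$ in period $0$.
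\end{proof}

\section{Conclusions and Open Questions}

The anti-folk theorem follows from two features of the model: future payoffs are bounded, and the opponents learn about today's action only through today's signals. Once the other randomness is fixed, the player's stake in the future is a single event, and the definition of differential privacy bounds her influence on it. The solution concept only determines the histories at which she is known to be playing a best reply.

Proposition~\ref{prop:counter} shows that public signals alone do not guarantee independent play, however private they are. This leaves a question that we have not tried to settle. For a given stage game and discount factor, which correlated equilibria can private strategies generate from public signals as $\epsilon+\gamma$ tends to zero?

\end{document}
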